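\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{How many games does Young's axiomatization of the Shapley value need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Every $TU$ game with $n \geq 2$ players belongs to a class of at most $2^{n-1}$ games on which Young's axioms characterize the Shapley value. We prove that for a generic game this number is exact, and that on any class of at most $2^{n-2}$ games containing it the axioms allow every efficient payoff vector. Both facts are cases of one formula, which also covers generic games with prescribed groups of equivalent players. By contrast, Shapley's axioms determine the value of any given game on a suitable class of at most $11n^2$ games, while the smallest $M$-closed class, in the sense of Pintér, containing a generic game has $n^n-n!+1$ members.
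\end{abstract}

\section{Introduction}

This paper is about the size of the domain in \cite{Young1985}'s axiomatization of the Shapley value \citep{Shapley1953}. Young's axioms, Pareto optimality ($PO$), the Equal Treatment Property ($ETP$) and Marginality ($M$), justify the payoffs of the game at hand by comparing it with hypothetical games. We ask how many games such a justification takes.

The axiomatization is known to survive many restrictions of the domain. \cite{Young1985} treats the superadditive games and \cite{Khmelnitskaya2003} the constant-sum games. \cite{Neyman1989} starts from a single game, and shows that its value is determined when the axioms are imposed on the additive group generated by its subgames. For a non-zero game this group is infinite.

Our question comes from \cite{Pinter2015}. He joins a game to symmetric games by finite chains, each step of which adds one player to a set of equivalent players, and he proves that the axiomatization is valid on every class in which such steps can always be made (an $M$-closed class). Following the chains in all orders from a fixed first player gives a tree with on the order of $(n-1)!$ games. Young's induction on dividends can be arranged to use $2^n$ games: for each coalition $T$, keep only the dividends of the supersets of $T$. Pintér stresses that the known methods of proof are incomparable, so none of them tells us what the best possible choice of games can achieve.

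Related questions have been studied under the name of explanations. \cite{Peters2020} bound the length of axiomatic explanations of voting outcomes from above and below, and find quadratic growth in the number of alternatives for the Borda rule. \cite{Nizri2022} explain Shapley payoffs by writing a game as a sum of simple pieces. We know of no earlier lower bound on the number of games needed by Young's axioms.

We find the exact answer for generic games. To reduce the set of admissible payoff vectors of a generic $n$-player game to dimension at most $s$, where $0 \leq s \leq n-1$, one needs exactly
\[
2^{n-1}-2^s+1
\]
games, the given one included. Thus $2^{n-1}$ games are needed for uniqueness, and $2^{n-2}$ games yield nothing beyond efficiency. The lower bound puts no restriction on the auxiliary games or on the method of proof, and it persists under Anonymity and Strong Monotonicity. Nor does it merely reflect the number of coalitions: with Shapley's axioms, $11n^2$ games suffice to determine the value of any given game. In this sense replacing Additivity by Marginality has an exponential price.

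The upper bound comes from choosing Pintér's chains so that they merge. The lower bound is the main contribution. We obtain solutions different from the Shapley value from polynomials which vanish on a finite set attached to the class, and then count dimensions. The count adapts the Bézout argument by which \cite{RS2011} compute the cactus rank of a monomial. Indeed, our number for uniqueness is the cactus rank of the monomial whose exponents are the sizes of the groups of equivalent players. Our proof needs only linear algebra.

Section \ref{prel} fixes the notation. Section \ref{main} contains the main theorem, followed by the results on subclasses, on $M$-closed classes and on Shapley's axioms.

\section{Preliminaries}\label{prel}

Notation: $N$ is a fixed set of $n \geq 2$ players, $\subset$ denotes proper inclusion, and the empty product is $1$. A \textit{game} is a function $v:2^N \to \mathbb{R}$ with $v(\emptyset)=0$, and $\mathcal{G}^N$ is the vector space of all games. The \textit{marginal contribution function} of Player $i$ is $v_i'(S)=v(S \cup \{i\})-v(S)$. For a permutation $\pi$ of $N$, the game $\pi v$ is given by $(\pi v)(\pi S)=v(S)$. Players $i$ and $j$ are \textit{equivalent} in $v$, written $i \sim^v j$, if $v$ is invariant under the transposition $(ij)$. A set of pairwise equivalent players is an \textit{equivalence set}.

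The \textit{dividends} $\Delta_v(T)$, $\emptyset \neq T \subseteq N$, are the coordinates on $\mathcal{G}^N$ defined by $v(S)=\sum_{\emptyset \neq T \subseteq S}\Delta_v(T)$. The \textit{Shapley solution} is
\[
\phi_i(v)=\sum_{T \ni i}\frac{\Delta_v(T)}{|T|}, \qquad i \in N .
\]
We use two standard consequences of Möbius inversion:
\begin{equation}\label{div}
\begin{array}{l}
v_i'=w_i' \iff \Delta_v(T)=\Delta_w(T) \text{ for all } T \ni i, \\[2pt]
i \sim^v j \iff \Delta_v((ij)T)=\Delta_v(T) \text{ for all } T.
\end{array}
\end{equation}

A \textit{solution} on a class $A \subseteq \mathcal{G}^N$ is a map $\psi:A \to \mathbb{R}^N$. In the following list every game at which $\psi$ is evaluated is required to lie in $A$. The solution satisfies
\begin{itemize}
\item \textit{Pareto optimality} ($PO$), if $\sum_{i \in N}\psi_i(v)=v(N)$,
\item the \textit{Equal Treatment Property} ($ETP$), if $i \sim^v j$ implies $\psi_i(v)=\psi_j(v)$,
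\item \textit{Marginality} ($M$), if $v_i'=w_i'$ implies $\psi_i(v)=\psi_i(w)$,
\item \textit{Anonymity} ($AN$), if $\psi_{\pi(i)}(\pi v)=\psi_i(v)$,
\item \textit{Strong Monotonicity} ($SM$), if $v_i' \geq w_i'$ implies $\psi_i(v) \geq \psi_i(w)$,
\item the \textit{Null Player Property} ($NP$), if $v_i'=0$ implies $\psi_i(v)=0$,
\item \textit{Additivity} ($ADD$), if $\psi(v+w)=\psi(v)+\psi(w)$.
\end{itemize}
The Shapley solution has all seven properties. Moreover, $AN$ implies $ETP$, and $SM$ implies $M$. Young's axiomatization is \textit{valid} on $A$ if $\phi$ is the only solution on $A$ with $PO$, $ETP$ and $M$. For $v \in A$ let
\[
\Psi(A,v)=\{\psi(v) : \psi \text{ is a solution on $A$ with $PO$, $ETP$ and $M$}\}.
\]
This is an affine subspace of $\mathbb{R}^N$ containing $\phi(v)$. If $\sim^v$ has $t$ classes, its dimension is at most $t-1$.

Finally, we call $c_j(v)=\Delta_v(N \setminus \{j\})$ the \textit{label} of Player $j$ in $v$.

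\begin{remark}\label{labels}
By \eqref{div}, equivalent players have the same label, and $v_i'=w_i'$ implies $c_j(v)=c_j(w)$ for all $j \neq i$.
\end{remark}

\section{The main result}\label{main}

We begin with an example in which two chains end in the same game.

\begin{example}\label{ex}
Let $N=\{1,2,3\}$, and list the worths in the order $1$, $2$, $3$, $12$, $13$, $23$, $123$. Consider
\[
\begin{array}{ll}
v=(0,0,0,3,1,2,3), & w=(0,0,0,3,2,2,4),\\
u=(0,0,0,2,1,2,2), & z=(0,0,0,2,2,2,3).
\end{array}
\]
The chain $v,w,z$ is taken from \cite{Pinter2015}. In $z$ all players are equivalent, so $PO$ and $ETP$ determine its payoffs. As $w_3'=z_3'$ and $1 \sim^w 2$, the three axioms determine the payoffs in $w$. As $u_2'=z_2'$ and $1 \sim^u 3$, they determine those in $u$. Finally, $v_2'=w_2'$ and $v_3'=u_3'$, so they determine those in $v$.

Hence the axiomatization is valid on these four games. We shall see that three games cannot determine the payoffs in $v$, and that an $M$-closed class containing $v$ has at least $22$ members.
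\end{example}

The following notion says what we mean by a generic game.

\begin{definition}
A game is \textit{regular} if non-equivalent players have different labels in it.
\end{definition}

Fix a partition of $N$, and consider the linear space of games in which its blocks are equivalence sets. Outside finitely many hyperplanes of this space, different blocks have different labels, so the game is regular and the blocks are its equivalence classes.

From now on, for a given game $v$, we denote the classes of $\sim^v$ by $N_1,\ldots,N_t$ and their sizes by $a_1 \geq \cdots \geq a_t$. We put $a=(a_1,\ldots,a_t)$ and
\[
\kappa_s=1+\prod_{p=2}^{t}(a_p+1)-\prod_{p=2}^{s+1}(a_p+1), \qquad s=0,\ldots,t-1 .
\]

\begin{theorem}\label{thm}
Let $v \in \mathcal{G}^N$ and $0 \leq s \leq t-1$.
\begin{enumerate}
\item[(i)] There is a class $A \ni v$ with $|A| \leq \kappa_s$ and $\dim\Psi(A,v) \leq s$. For $s=0$ it can be chosen so that Young's axiomatization is valid on $A$.
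\item[(ii)] If $v$ is regular, then every class $A \ni v$ with $\dim\Psi(A,v) \leq s$ has at least $\kappa_s$ members.
\end{enumerate}
\end{theorem}

For part (i) we let players imitate other players. Put
\[
B=\{0,\ldots,a_1\}\times\cdots\times\{0,\ldots,a_t\}.
\]
A \textit{type map} is a function $\tau:N \to \{1,\ldots,t\}$, and $\tau_0$ is the type map equal to $p$ on $N_p$. For $Q \subseteq N$ let $\alpha_\tau(Q)$ be the vector whose $p$th coordinate is $|Q \cap \tau^{-1}(p)|$. By \eqref{div} there is a function $G$ on $B \setminus \{a\}$ with $\Delta_v(N \setminus Q)=G(\alpha_{\tau_0}(Q))$ for all $Q \subset N$. Fix a real number $K$, set $G=K$ outside $B$, and define the game $v^\tau$ by
\begin{equation}\label{clone}
\Delta_{v^\tau}(N \setminus Q)=G(\alpha_\tau(Q)), \qquad Q \subset N .
\end{equation}

\begin{lemma}\label{imit}
We have $v^{\tau_0}=v$. Players of the same type under $\tau$ are equivalent in $v^\tau$, and the label of $j$ in $v^\tau$ is the label in $v$ of the members of $N_{\tau(j)}$. If $\tau$ and $\rho$ agree on $N \setminus \{k\}$, then $(v^\tau)_k'=(v^\rho)_k'$.
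\end{lemma}

\begin{proof}
All claims follow from \eqref{div} and \eqref{clone}, since $\alpha_\tau(Q)$ depends only on how many members of each type $Q$ has. For the last claim note that $k \in N \setminus Q$ means $Q \subseteq N \setminus \{k\}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} (i)]
Order each class $N_p$. For an integer vector $b=(b_2,\ldots,b_t)$ with $0 \leq b_p \leq a_p$, let $\tau_b$ arise from $\tau_0$ by giving type $1$ to the first $b_p$ members of $N_p$, for each $p \geq 2$. Write $w^b=v^{\tau_b}$. Let $U$ be the set of those $b$ for which $b_p>0$ for some $p \geq s+2$, and let
\[
A=\{v\}\cup\{w^b : b \in U\}.
\]
Since $|U|=\kappa_s-1$, we have $|A| \leq \kappa_s$.

Let $\psi$ satisfy $PO$, $ETP$ and $M$ on $A$. We prove $\psi(w^b)=\phi(w^b)$ for $b \in U$ by downward induction on $\sum_p b_p$. Suppose that type $p \geq 2$ occurs in $\tau_b$, that is, $b_p<a_p$. Let $k$ be the $(b_p+1)$st member of $N_p$, and let $b^+ \in U$ arise from $b$ by increasing $b_p$ by one. By Lemma \ref{imit}, $(w^b)_k'=(w^{b^+})_k'$. So $M$ and the induction hypothesis give $\psi_k(w^b)=\phi_k(w^b)$, and $ETP$ extends this to all players of type $p$. The remaining players have type $1$ and are equivalent, so $PO$ and $ETP$ give them their Shapley values too. This last argument also starts the induction, where only type $1$ occurs.

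Applied to $w^0=v$, the same step gives $\psi_i(v)=\phi_i(v)$ for $i \in N_p$, $p \geq s+2$. The other payoffs are constant on each of $N_1,\ldots,N_{s+1}$ and have a prescribed sum. Thus $\dim\Psi(A,v) \leq s$, and for $s=0$ we get $\psi=\phi$ on $A$.
\end{proof}

We reduce part (ii) to a statement about polynomials. Let $P_k$ be the space of real polynomials of degree at most $k$ in $z=(z_1,\ldots,z_t)$, with $P_k=\{0\}$ for $k<0$. Put
\[
\ell(z)=z_1+\cdots+z_t, \qquad \mu(z)=(-1)^{\ell(z)}\prod_{p=1}^t\binom{a_p}{z_p} \quad (z \in B),
\]
and for a polynomial $q$ define the vector
\[
x(q)=\sum_{z \in B \setminus \{0\}}\mu(z)\,q(z)\,\frac{z}{\ell(z)} \in \mathbb{R}^t .
\]

\begin{proposition}\label{prop}
Let $\Gamma$ be a finite set of non-zero points of the hyperplane $\ell=0$, and let
\[
X=\{x(q) : q \in P_{n-1},\ q \text{ vanishes on } \Gamma\cup\{0\}\}, \qquad r=\dim X .
\]
Then $r \leq t-1$ and $|\Gamma| \geq \kappa_r-1$.
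\end{proposition}

We need two elementary lemmas. Let $F$ be the space of real functions on $B$, and let $F_k$ consist of the restrictions of the members of $P_k$. On $F$ we use the non-degenerate bilinear form
\[
\langle f,h\rangle=\sum_{z \in B}\mu(z)f(z)h(z).
\]
Note that $B$ is the common zero set of the polynomials
\[
g_p(z)=z_p(z_p-1)\cdots(z_p-a_p), \qquad p=1,\ldots,t .
\]

\begin{lemma}\label{dual}
We have $F_n=F$, and $F_k^\perp=F_{n-1-k}$ for $0 \leq k \leq n-1$. In particular, $\langle q,1\rangle=0$ for $q \in P_{n-1}$, so if such a $q$ vanishes on $B \setminus \{0\}$, then $q(0)=0$.
\end{lemma}

\begin{proof}
Every function on $B$ is the restriction of a polynomial, and reduction modulo $g_1,\ldots,g_t$ does not raise the degree. So the $|B|$ monomials $z^\gamma$, $\gamma \in B$, form a basis of $F$, and those of degree at most $k$ form a basis of $F_k$. Hence $F_n=F$, and the bijection $\gamma \mapsto a-\gamma$ gives $\dim F_k+\dim F_{n-1-k}=|B|$.

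Any monomial $z^\gamma$ of degree less than $n$ has $\gamma_p<a_p$ for some $p$. Then $\langle z^\gamma,1\rangle$ has the factor $\sum_{h=0}^{a_p}(-1)^h\binom{a_p}{h}h^{\gamma_p}=0$. Thus $F_{n-1-k} \subseteq F_k^\perp$, and the dimensions agree.
\end{proof}

For a finite set $Z \subseteq \mathbb{R}^t$ let $H_Z(k)$ be the dimension of the space of restrictions of $P_k$ to $Z$. Thus $H_Z(k) \leq |Z|$, and $H_Z(k)=0$ for $k<0$.

\begin{lemma}\label{rank}
Let $g \in P_d$ and $Z'=\{z \in Z : g(z) \neq 0\}$. If a linear map on $P_k$ is zero on $gP_{k-d}$ and on all polynomials vanishing on $Z$, then its rank is at most $H_Z(k)-H_{Z'}(k-d)$.
\end{lemma}

\begin{proof}
The map factors through the quotient of $P_k|_Z$ by $(gP_{k-d})|_Z$, and the latter space has dimension $H_{Z'}(k-d)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop}]
We construct subspaces $W_j$ of $F$ and estimate their dimensions in two ways.

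\medskip

(I) The construction. Let $V$ be the space of those $q \in P_{n-1}$ which vanish on $\Gamma$. By Lemma \ref{dual}, $\ell(x(q))=-q(0)$ for $q \in V$. So $\ell$ vanishes on $X$, and $r \leq t-1$. Let $L$ be the space of linear forms vanishing on $X$; it contains $\ell$.

There is a vector $\eta$ with $\ell(\eta)=1$ such that $x(q)+q(0)\eta \in X$ for all $q \in V$. Indeed, if some $q_0 \in V$ has $q_0(0)=1$, take $\eta=-x(q_0)$. Otherwise every $q \in V$ vanishes at $0$, and any $\eta$ with $\ell(\eta)=1$ will do. For $\lambda \in L$ define $f_\lambda \in F$ by
\[
f_\lambda(0)=\lambda(\eta), \qquad f_\lambda(z)=\lambda(z)/\ell(z) \quad (z \in B \setminus \{0\}).
\]
Then $f_\ell=1$, $\ell f_\lambda=\lambda$ on $B$, and
\begin{equation}\label{orth}
\langle q,f_\lambda\rangle=\lambda\bigl(x(q)+q(0)\eta\bigr)=0 \qquad (q \in V,\ \lambda \in L).
\end{equation}
For $0 \leq j \leq n-1$ let $W_j$ be the span of the functions $f_\lambda h$ with $\lambda \in L$ and $h \in F_j$. It contains $F_j$.

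On $X$ we have $z_1=-(z_2+\cdots+z_t)$. Hence there is a set $I \subseteq \{2,\ldots,t\}$ with $|I|=r$ such that the $z_p$, $p \in I$, form a coordinate system on $X$. The space of all linear forms is then the direct sum of $L$ and the span of these $z_p$. For $p \notin I$ let $\lambda_p$ be the $L$-component of $z_p$. Taking $L$-components in $\ell=\sum_p z_p$ gives
\begin{equation}\label{sum}
\sum_{p \notin I}\lambda_p=\ell .
\end{equation}
Put
\[
Y=\{z \in X : z_p \in \{0,\ldots,a_p\} \text{ for all } p \in I\}, \quad m=\sum_{p \in I}a_p, \quad d=a_1+1 .
\]
The only point of $B$ with $\ell=0$ is the origin, so the finite set $\Gamma\cup(Y \setminus \{0\})$ misses $B$. Therefore some linear combination $g \in P_d$ of $g_1,\ldots,g_t$ has no zero in this set. It vanishes on $B$.

\medskip

(II) The upper estimate. Let $k=n-1-j$, and send $q \in P_k$ to the functional $\langle q,\cdot\rangle$ on $W_j$. By Lemma \ref{dual} the rank of this map is
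\[
\dim W_j-\dim(W_j \cap F_k^\perp)=\dim W_j-\dim F_j .
\]
The map is zero on $gP_{k-d}$. It is also zero on every $q$ vanishing on $\Gamma$, since then $qh \in V$ for $h \in P_j$, and \eqref{orth} applies. By Lemma \ref{rank} the rank is at most $H_\Gamma(k)-H_\Gamma(k-d)$. Summing over $j$ gives
\begin{equation}\label{upper}
\sum_{j=0}^{n-1}(\dim W_j-\dim F_j) \leq \sum_{k=n-d}^{n-1}H_\Gamma(k) \leq d\,|\Gamma| .
\end{equation}

\medskip

(III) The lower estimate. Let $E_j \subseteq F_{j+1}$ be the span of the functions $\lambda h$ with $\lambda \in L$ and $h \in F_j$. Put $\varepsilon_j=1$ if $j+1-d \geq m$, and $\varepsilon_j=0$ otherwise.

(A) We claim that
\begin{equation}\label{lowA}
\dim W_j \geq \dim E_j+\varepsilon_j .
\end{equation}
Multiplication by $\ell$ maps $W_j$ onto $E_j$ and annihilates the indicator function of the origin. So it suffices to find this indicator function in $W_j$ when $\varepsilon_j=1$. Let $\chi_p \in F_{a_p}$ be the indicator function of $\{z \in B : z_p=0\}$, and let $\chi=\prod_{p \in I}\chi_p \in F_m$. Since $m+a_p \leq m+d-1 \leq j$, the function
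\[
\sum_{p \notin I}\chi\,\chi_p\,f_{\lambda_p}
\]
belongs to $W_j$. The form $\lambda_p$ involves only $z_p$ and the coordinates in $I$, so it vanishes wherever $\chi\chi_p \neq 0$. Hence the function is zero on $B \setminus \{0\}$. By \eqref{sum} its value at the origin is $\ell(\eta)=1$. This proves \eqref{lowA}.

(B) Consider the surjection $P_{j+1} \to F_{j+1}/E_j$ given by restriction to $B$. It is zero on $gP_{j+1-d}$. We show that it is zero on every $q \in P_{j+1}$ vanishing on $Y$.

Substitute $z_p-\lambda_p$ for $z_p$ in $q$, for all $p \notin I$. The resulting polynomial $q^*$ involves only the coordinates in $I$, and $q-q^*$ is a sum of products $\lambda h$ with $\lambda \in L$ and $h \in P_j$. In particular $q^*=q$ on $X$. So $q^*$ vanishes on $\prod_{p \in I}\{0,\ldots,a_p\}$, and hence on $B$. Thus $q|_B \in E_j$, as required. Lemma \ref{rank} now gives
\[
\dim F_{j+1}-\dim E_j \leq H_Y(j+1)-H_{Y \setminus \{0\}}(j+1-d).
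\]
Deleting the origin from $Y$ lowers $H_Y(k)$ by at most one. For $k<m$ it does not lower it at all: this is trivial for $k<0$, and otherwise it is the last claim of Lemma \ref{dual}, applied to the box $\prod_{p \in I}\{0,\ldots,a_p\}$. Consequently
\begin{equation}\label{lowB}
\dim F_{j+1}-\dim E_j \leq H_Y(j+1)-H_Y(j+1-d)+\varepsilon_j .
\end{equation}

(C) By \eqref{lowA} and \eqref{lowB},
\[
\dim W_j \geq \dim F_{j+1}-H_Y(j+1)+H_Y(j+1-d).
\]
Subtract $\dim F_j$ and sum over $j$. As $\dim F_n=|B|$ and $\dim F_0=H_Y(0)=1$, we obtain
\begin{equation}\label{lower}
\sum_{j=0}^{n-1}(\dim W_j-\dim F_j) \geq |B|-\sum_{k=0}^{n}\bigl(H_Y(k)-H_Y(k-d)\bigr) \geq |B|-d\,|Y| .
\end{equation}

Comparing \eqref{upper} with \eqref{lower}, and using $a_2 \geq \cdots \geq a_t$, we conclude that
\[
|\Gamma| \geq \frac{|B|}{d}-|Y|=\prod_{p=2}^t(a_p+1)-\prod_{p \in I}(a_p+1) \geq \kappa_r-1 . \qedhere
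\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm} (ii)]
We may assume that $A$ is finite. Since $v$ is regular, the classes $N_1,\ldots,N_t$ have distinct labels in $v$. For $w \in A$ define a type map $\rho_w$ as follows: $\rho_w(j)=p$ if $c_j(w)$ is the label of $N_p$ in $v$, and $\rho_w(j)=1$ if $c_j(w)$ is none of these $t$ numbers. Then $\rho_v=\tau_0$. For $T \subseteq N$ put
\[
\zeta_w(T)=a-\alpha_{\rho_w}(N \setminus T), \qquad \text{and let} \quad \Gamma=\{\zeta_w(\emptyset) : w \in A\} \setminus \{0\}.
\]
The set $\Gamma$ lies in the hyperplane $\ell=0$. As $\zeta_v(\emptyset)=0$, we have $|\Gamma| \leq |A|-1$.

For each $q \in P_{n-1}$ vanishing on $\Gamma\cup\{0\}$, define a solution on $A$ by
\begin{equation}\label{psi}
\psi^q_i(w)=\phi_i(w)+\sum_{T \ni i}\frac{(-1)^{|T|}\,q(\zeta_w(T))}{|T|} .
\end{equation}
The added sum is a function, the same for every $i$, of the multiset of the labels $c_j(w)$, $j \neq i$. So $\psi^q$ satisfies $AN$, hence $ETP$, and by Remark \ref{labels} it satisfies $M$.

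Next, $q(\zeta_w(T))$ is a polynomial of degree less than $n$ in the indicator vector of $T$, so its alternating sum over all $T \subseteq N$ is zero. Therefore
\[
\sum_{i \in N}\bigl(\psi_i^q(w)-\phi_i(w)\bigr)=\sum_{T \neq \emptyset}(-1)^{|T|}q(\zeta_w(T))=-q(\zeta_w(\emptyset))=0,
\]
and $\psi^q$ satisfies $PO$.

Finally, $\zeta_v(T)=(|T \cap N_1|,\ldots,|T \cap N_t|)$. Grouping the coalitions by this vector, we get
\[
\sum_{i \in N_p}\bigl(\psi_i^q(v)-\phi_i(v)\bigr)=x(q)_p, \qquad p=1,\ldots,t .
\]
So the space $X$ of Proposition \ref{prop} has dimension $r \leq \dim\Psi(A,v) \leq s$. It follows that $|A| \geq |\Gamma|+1 \geq \kappa_r \geq \kappa_s$.
\end{proof}

\begin{corollary}\label{cor}
Let the $n$ labels of $v$ be distinct. Then the smallest class containing $v$ on which Young's axiomatization is valid has $2^{n-1}$ members. If $v \in A$ and $|A| \leq 2^{n-2}$, then $\Psi(A,v)$ consists of all vectors with sum $v(N)$. On the other hand, $2^{n-2}+1$ games suffice to determine the payoff of any one chosen player.
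\end{corollary}

\begin{proof}
Here $v$ is regular, $t=n$ and $\kappa_s=2^{n-1}-2^s+1$. Take $s=0$ and $s=n-2$. For the last claim, let the chosen player form the class $N_n$ in the proof of part (i).
\end{proof}

\begin{remark}\label{strong}
Theorem \ref{thm} (ii) remains true if $\Psi(A,v)$ is replaced by the convex set of payoff vectors allowed by $PO$, $AN$ and $SM$. Indeed, if $u_i' \geq w_i'$ and $u_i' \neq w_i'$, then $\phi_i(u)>\phi_i(w)$. As $A$ is finite, $\psi^q$ satisfies $SM$ for all admissible $q$ close enough to $0$, and the dimension argument is unchanged.

If $\Delta_v(N) \neq 0$, one can add $NP$ as well. To see this, omit the added sum in \eqref{psi} for the games with $\Delta_w(N)=0$. These include all games with a null player, and $M$ and $AN$ only compare games with the same $\Delta_w(N)$.
\end{remark}

In several subclasses of games the optimum can be attained without leaving the subclass.

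\begin{theorem}\label{sub}
If $v$ is (strictly) monotone, (strictly) convex or (strictly) concave, then the class in Theorem \ref{thm} (i) can be chosen to consist of games with the same property.
\end{theorem}

\begin{proof}
For disjoint coalitions $R \neq \emptyset$ and $S$ put
\[
D_w(R,S)=\sum_{R \subseteq T \subseteq R \cup S}\Delta_w(T).
\]
For $|R|=1$ and $|R|=2$ these are the first and second differences of $w$. So $w$ is (strictly) monotone if and only if all these numbers with $|R|=1$ are non-negative (positive), and (strictly) convex if and only if the same holds with $|R|=2$.

Take $K>2^n\max_T|\Delta_v(T)|$ in \eqref{clone}, and let $\tau$ be any type map. If $\alpha_\tau(N \setminus R) \notin B$, then the term $T=R$ of $D_{v^\tau}(R,S)$ equals $K$. Every other term is $K$ or a dividend of $v$, so the sum is positive. If $\alpha_\tau(N \setminus R) \in B$, then some permutation $\pi$ satisfies $\tau_0(\pi(j))=\tau(j)$ for all $j \notin R$, and $D_{v^\tau}(R,S)=D_v(\pi R,\pi S)$. Thus $v^\tau$ inherits (strict) monotonicity and (strict) convexity from $v$. For (strict) concavity use $-K$ and reverse the signs.
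\end{proof}

\begin{remark}
Weak superadditivity, that is, $w(S)+w(\{i\}) \leq w(S \cup \{i\})$ for $i \notin S$, is not always inherited. For $v=(0,0,0,1,1,0,1)$, the conditions $w_2'=v_2'$ and $1 \sim^w 2$ force $w(\{1,2\})=1$ and $w(N)=w(\{3\})$. This also shows that the weakly superadditive three-player games do not form an $M$-closed class, contrary to a claim in the arXiv version of \cite{Pinter2015}.
\end{remark}

We turn to the size of $M$-closed classes. Following \cite{Pinter2015}, call $A$ \textit{$M$-closed} if, whenever $S$ is an equivalence set in $u \in A$ and $k \notin S$, some $w \in A$ has $w_k'=u_k'$ and has $S \cup \{k\}$ as an equivalence set.

\begin{theorem}\label{closed}
The smallest $M$-closed class containing a regular game $v$ has $n^n-n!+1$ members if $t=n$, and $t^n$ members if $t<n$.
\end{theorem}

\begin{proof}
For $k \neq j$ let $e_{kj}:N \to N$ send $k$ to $j$ and fix all other players. Let $\Sigma$ consist of the identity and the non-bijective maps $N \to N$. We use the theorem of \cite{Howie1966} that every non-bijective map of a finite set into itself is a composition of maps of the form $e_{kj}$.

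The number of different maps $\tau_0\circ\sigma$, $\sigma \in \Sigma$, is the number in the statement. For $t=n$ this holds because $\tau_0$ is injective. For $t<n$ every type map has this form, with $\sigma$ taking its values in a set of representatives of $N_1,\ldots,N_t$.

Let $A \ni v$ be $M$-closed, and regard the labels of a game $u$ as a function $c(u)$ on $N$. Apply the definition to $u \in A$, $S=\{j\}$ and $k \neq j$. By Remark \ref{labels} we get $w \in A$ with $c(w)=c(u)\circ e_{kj}$. So every $c(v)\circ\sigma$, $\sigma \in \Sigma$, is the label function of a member of $A$. As $v$ is regular, this gives the lower bound.

Conversely, let $A=\{v^{\tau_0\circ\sigma} : \sigma \in \Sigma\}$, and let $S$ be an equivalence set in $v^\tau$, where $\tau=\tau_0\circ\sigma$. Let $k \notin S$. If $S=\emptyset$, take $w=v^\tau$. Otherwise choose $j \in S$. By Lemma \ref{imit} and regularity, $\tau$ is constant on $S$. By the same lemma, $w=v^{\tau\circ e_{kj}} \in A$ has the required properties.
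\end{proof}

Our last result shows that with Additivity polynomially many games suffice.

\begin{theorem}\label{add}
For every $v \in \mathcal{G}^N$ there is a class $A \ni v$ with $|A| \leq 11n^2$ such that every solution $\psi$ on $A$ with $PO$, $ETP$, $NP$ and $ADD$ satisfies $\psi(v)=\phi(v)$.
\end{theorem}

\begin{proof}
For each Player $i$ we list at most $11n$ games which force $\psi_i(v)=\phi_i(v)$, and we let $A$ be the union of these lists. Note that $ADD$ and $NP$ give
\begin{equation}\label{link}
\psi_k(u)=\psi_k(w) \quad \text{if } u_k'=w_k' \text{ and } u,\,w,\,u-w \in A .
\end{equation}

(I) Let $y$ be any game, and let $i,j,k$ be distinct. We list ten games which force $\psi_i(y-(jk)y)=0$.

There is a game $u^1$ with $(u^1)_i'=y_i'$ in which $i$ and $j$ are equivalent: replace the dividend $\Delta_y(T)$ by $\Delta_y((ij)T)$ whenever $j \in T$ and $i \notin T$. In the same way choose $u^2$ with $(u^2)_j'=(u^1)_j'$ in which $j$ and $k$ are equivalent, and $u^3$ with $(u^3)_k'=(u^2)_k'$ in which $k$ and $i$ are equivalent. Applying the three transpositions in turn, we get
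\[
(u^1)_j'=((ij)y)_j', \quad (u^2)_k'=((jk)(ij)y)_k', \quad (u^3)_i'=((ki)(jk)(ij)y)_i',
\]
and $(ki)(jk)(ij)=(jk)$.

List the five games $y,u^1,u^2,u^3,(jk)y$, the four differences of consecutive ones, and $y-(jk)y$. By \eqref{link} and $ETP$,
\[
\begin{split}
\psi_i(y)&=\psi_i(u^1)=\psi_j(u^1)=\psi_j(u^2)=\psi_k(u^2)\\
&=\psi_k(u^3)=\psi_i(u^3)=\psi_i((jk)y).
\end{split}
\]
Now $ADD$ gives $\psi_i(y-(jk)y)=0$.

(II) Let $\sigma_1,\ldots,\sigma_{n-2}$ be transpositions generating the group of permutations which fix $i$. They act on $\mathcal{G}^N$ as symmetric operators for the standard inner product. So the orthogonal complement of the sum of the images of the operators $\mathrm{id}-\sigma_h$ is the space of games fixed by all $\sigma_h$. Hence there are games $y^h$, and a game $\hat v$ invariant under all permutations fixing $i$, such that
\[
v=\hat v+\sum_{h=1}^{n-2}(y^h-\sigma_h y^h).
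\]
List the ten games of (I) for each $h$, together with the $n-1$ partial sums of this decomposition, from $\hat v$ to $v$. Then $ADD$ forces $\psi_i(v)=\psi_i(\hat v)$.

For $T \ni i$ the dividend $\Delta_{\hat v}(T)$ depends only on $|T|$. So there is a game $w$ with $w_i'=\hat v_i'$ in which all players are equivalent. List $w$ and $\hat v-w$. By \eqref{link}, $PO$ and $ETP$ we get $\psi_i(v)=w(N)/n$. Since $\phi$ satisfies the axioms, this number is $\phi_i(v)$. Altogether we have listed at most $10(n-2)+(n-1)+2 \leq 11n$ games.
\end{proof}

Theorem \ref{add} determines the solution at $v$ only, and not at the auxiliary games. This is also all that is asked of the class in Theorem \ref{thm} (ii) with $s=0$, so the two results compare the axiom systems on the same task.

\end{document}
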